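# How far can anomalous diffusion be super-resolved? The resolution limit of the Gaussian transfer function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of anomalous exponents $\alpha$ and diffusion coefficients $D$ can be inferred from the joint histogram of their estimates by inverting a Gaussian transfer function. We ask what remains undetermined when infinitely many trajectories of $N$ positions are available. If the bias and covariance are uniformly analytic in $\alpha$ and of order $1/N$, two populations with the same histogram are within bounded-Lipschitz distance $O(1/N)$. This order is attained if the limiting rescaled variance of $\hat\alpha$ crosses some level three times. The populations that attain it have unbounded $\ln D$. For bounded $\ln D$ we prove exact uniqueness, provided that $\mathrm{var}(\hat\alpha)$ is not constant and the variance of some combination $\ln\hat D+\theta\hat\alpha$ has a nonvanishing derivative. All these hypotheses hold for fractional Brownian motion with a five-lag fit, $3/4\le\alpha\le7/5$ and $N$ large. Uniqueness for bounded $\ln D$ also holds for every $N$ and every number of lags on compact ranges within $1\le\alpha<2$.

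---

Tracers in cells and other heterogeneous media often have a mean-squared displacement
$$\langle X^2(t)\rangle=2Dt^\alpha ,$$
with $\alpha$ and $D$ varying from one particle to another. A standard model is fractional Brownian motion (fBm) with random parameters [1,2]. A record of $N$ positions typically gives these parameters with an error of order $N^{-1/2}$, so the measured histogram is a blurred image of the population. Lanoiselée, Pagnini and Wyłomańska [3] computed this blur, called it the transfer function, and proposed to remove it by fitting the joint histogram.

A blur of constant width can be removed exactly if there are enough trajectories. As noted in Ref. [3], however, the width here depends on the unknown exponent. We therefore ask: *does super-resolution have a limit of its own, which no number of trajectories can overcome, and how large is it?*

Several lines of work come close to this question. For a blur of constant width, the finite-sample rates are studied in Refs. [4,5]. For coins tossed $N$ times each, a floor of order $1/N$ arises because the data contain only $N$ moments [6,7]. Our histogram is continuous, so that mechanism is absent. Bruni and Koch [8] state uniqueness results for continuous Gaussian mixtures. We do not use them, and the histogram of $\hat\alpha$ in Theorem 2 shows that compactness and smoothness alone do not give uniqueness. Recently, Le et al. [9] related non-uniqueness to differential equations satisfied by the kernel. Nguyen and Nguyen [10] used the heat equation to study univariate location-scale mixtures and to represent them on enclosing boundaries. We share their viewpoint. What we add is the exact order of the ambiguity, for a correlated bivariate kernel, and its dependence on the range of $D$.

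In the following, we first define the resolution limit and state three general theorems. We then apply them to fBm. Practical consequences are in the End Matter and proofs are in the Supplementary Materials (SM).

For positions recorded every $\Delta t$, the time-averaged mean-squared displacement is
$$M_N(\tau)=\frac1{N-\tau}\sum_{n=1}^{N-\tau}\big(X(n+\tau)-X(n)\big)^2 .$$
Let $Y=\ln 2D$ and $2\le\tau_{\max}<N$. The estimators of Ref. [3] are
$$\hat\alpha=\sum_{\tau=1}^{\tau_{\max}}a_\tau\ln M_N(\tau),\qquad \hat Y=h-B\hat\alpha. \tag{1}$$
Here $a_\tau=\ln\tau/\sum_\sigma\ln^2\sigma$ for $\tau\ge2$, and $a_1=-\sum_{\tau\ge2}a_\tau$. The quantities $h$ and $B$ are the averages over the lags of $\ln M_N(\tau)$ and $\ln(\tau\Delta t)$.

The *Gaussian transfer function* is the normal law $\mathcal N_{\alpha,Y}$ for $(\hat\alpha,\hat Y)$ with mean and covariance
$$m=\big(\mu(\alpha),\,Y+\beta(\alpha)\big),\qquad 
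\mathsf C(\alpha)=\begin{pmatrix}v(\alpha)&c(\alpha)\\c(\alpha)&w(\alpha)\end{pmatrix}. \tag{2}$$
It is the kernel used in the fitting routine of Ref. [3], and all our theorems concern this kernel. The five functions depend on $N$. We assume that they are real-analytic near a compact interval $I\subset(0,2)$.

A *population* is a probability law $p$ on $I\times\mathbb R$, and its histogram is $\mathcal Kp=\int\mathcal N_{\alpha,Y}\,dp$. We compare populations in the bounded-Lipschitz distance
$$d(p,p')=\sup\Big\{\int f\,d(p-p'):\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\},$$
which is the usual Wasserstein distance for laws of $\alpha$ alone. The *resolution limit* is
$$R_N=\sup\{d(p,p'):\ \mathcal Kp=\mathcal Kp'\}. \tag{3}$$
Even with a perfectly known histogram, every inversion method has worst-case error at least $R_N/2$.

We use two variants. The limit $R_N^{\rm b}$ is defined by Eq. (3) for populations with bounded $Y$, with no prior knowledge of the bound. The limit $R_N^\alpha$ is the supremum of the distances between laws of $\alpha$ that give the same law of $\hat\alpha$.

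The small-blur hypothesis is the following.

**(H)** On a fixed complex neighborhood of $I$, the functions $N\mathsf C$, $N(\mu-\alpha)$ and $N\beta$ are holomorphic and bounded uniformly in $N$, and $Nv\to V$ uniformly.

**Theorem 1.** *Under (H), there is a constant $K$ such that $R_N\le K/N$ and $R_N^\alpha\le K/N$ for all large $N$.*

Deconvolution thus reduces the uncertainty from the standard deviation of the estimators to their variance. The next theorem shows that it can stop there.

**Theorem 2.** *Assume (H), and suppose that $V-\ell$ takes strictly alternating signs at four ordered points of $I$, for some level $\ell$. Then there is a constant $K$ such that $R_N\ge1/(KN)$ and $R_N^\alpha\ge1/(KN)$ for all large $N$.*

The law of $\hat\alpha$ does not involve $D$, so no assumption on $D$ can lower $R_N^\alpha$. The joint histogram behaves differently.

**Theorem 3.** *Fix $N$. Suppose that $v$ is not constant and that, for some real $\theta_0$, the function*
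$$\mathrm{var}(\hat Y+\theta_0\hat\alpha)=w+2\theta_0c+\theta_0^2v$$
*has a nonvanishing derivative on $I$. Then $R_N^{\rm b}=0$.*

The hypothesis of Theorem 2 holds for the five-lag fit used in Ref. [3]. For that fit, $V$ has a shallow dip on the superdiffusive side of Brownian motion:
$$V(3/4)<1.74,\qquad V(1)\approx1.747,\qquad V'(1)\approx-0.046,\qquad V(7/5)>2.4. \tag{4}$$

**Theorem 4.** *Consider fBm, with the moments in Eq. (2) computed as in Ref. [3].*

*(i) Let $\tau_{\max}=5$ and $[3/4,7/5]\subset I\subset(0,3/2)$. Then $R_N$ and $R_N^\alpha$ are of exact order $1/N$ as $N\to\infty$. The lower bound is attained by a purely superdiffusive population and a population with a positive subdiffusive fraction.*

*(ii) If $I\subset[1,2)$, then $R_N^{\rm b}=0$ for all $N>\tau_{\max}\ge2$. If $I\subset[3/4,2)$ and $\tau_{\max}=5$, then $R_N^{\rm b}=0$ for all large $N$.*

For five lags, $I=[3/4,7/5]$ and large $N$, the answer to our question is therefore as follows.

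| Data and assumption | Uncertainty with infinitely many trajectories |
|---|---|
| Joint histogram, no deconvolution | order $N^{-1/2}$ |
| Histogram of $\hat\alpha$, even with $D$ known | order $N^{-1}$ |
| Joint histogram, $D$ unrestricted | order $N^{-1}$ |
| Joint histogram, $\ln D$ bounded | zero |

In conclusion, in this setting neither the joint fit nor a bound on $\ln D$ removes the resolution limit, but the two together do. Three points remain open. We have not treated the exact, non-Gaussian law of the estimators. We have not computed the smallest $N$ for which Theorem 4(i) applies. Finally, our results do not decide uniqueness among populations with log-normal tails in $D$.

# End Matter

The following checks can precede a fit with the routine of Ref. [3].

(1) Tabulate $v$, $c$ and $w$ over the admissible exponents. The routine already computes them.

(2) Look for a time $e^{\theta_0}$ at which the logarithm of the fitted mean-squared displacement, $\hat Y+\theta_0\hat\alpha$, has a variance with nonvanishing derivative. In Theorem 4(ii), this time is the geometric mean of the lag times.

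(3) If such a time exists and $v$ is not constant, fit the joint histogram over populations with bounded $\ln D$. No parametric form is needed for uniqueness.

(4) If $v$ crosses a level three times, do not rely on the histogram of $\hat\alpha$ alone.

The ambiguity of Theorem 4(i) is absent from the raw trajectories. The sum and difference of two consecutive fBm increments are independent Gaussians, with variances $2D\Delta t^\alpha2^\alpha$ and $2D\Delta t^\alpha(4-2^\alpha)$. Their characteristic function in a population is the Laplace transform of this pair of variances, and the pair determines $(\alpha,D)$.

# Supplementary Materials

The constant $K$ may change from line to line and is independent of $N$, except in Secs. II.B and II.C. The norm of a measure is its total variation.

In Secs. I and II, $N$ is large and we use the coordinates $x=\mu(\alpha)$, $y=Y+\beta(\alpha)$. By (H), this change is uniformly bi-Lipschitz and tends to the identity. The transfer function now has mean $(x,y)$. Moreover, $N\mathsf C(x)$ is holomorphic and uniformly bounded near $I$, and $V_N(x):=Nv(x)\to V(x)$ there.

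## I. Upper bound on the resolution limit

Let $f$ be bounded by $1$ and $K$-Lipschitz, and extend it to $\mathbb R^2$. We construct a bounded statistic $\Psi$ whose expectation is $f+O(1/N)$, uniformly in the parameters and in $f$. This proves Theorem 1.

Convolve $f$ with a dilated Schwartz kernel of integral one and spectrum in $[-\omega,\omega]^2$. The result $g$ satisfies $|g-f|\le K/\omega$. By Bernstein's inequality [11], its derivatives of order $j\ge1$ are at most $K\omega^{j-1}$. Also $|g|\le Ke^{K\omega}$ when the imaginary parts of the arguments are bounded.

Fix a parameter point $P_0=(x_0,y_0)$ and put $\mathsf C_0=\mathsf C(x_0)$. For $0\le r\le1$ define
$$T_n(x,y,r)=\frac1{2^nn!}\sum\partial_{i_1}\partial_{j_1}\cdots\partial_{i_n}\partial_{j_n}\Big[g\prod_{l=1}^n\big(r\mathsf C_0-\mathsf C(x)\big)_{i_lj_l}\Big],$$
where each index runs over the two coordinates. This adapts the classical series for the heat equation with data on a moving boundary.

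Let $\mathcal L=\frac12\sum(\mathsf C_0)_{ij}\partial_i\partial_j$. Then $\partial_rT_n=\mathcal LT_{n-1}$, so $U=\sum_{n\le n_0}T_n$ satisfies
$$(\mathcal L-\partial_r)U=\mathcal LT_{n_0}.$$

Let $I'$ be a slightly enlarged copy of $I$. Cauchy's estimates give
$$|T_n|\le Ke^{K\omega}\frac{(2n)!}{n!}\Big(\frac KN\Big)^n\le Ke^{K\omega}\Big(\frac{Kn}N\Big)^n$$
on a fixed complex neighborhood of $I'\times\mathbb R$. Take $n_0=\lfloor\delta N\rfloor$ with $\delta$ small. Then $|U|\le Ke^{K\omega}$ and $|\mathcal LT_{n_0}|\le Ke^{K\omega-n_0}$ on $I'\times\mathbb R$.

Set $\Psi=U(\cdot,0)\mathbf 1_{I'\times\mathbb R}$, which does not depend on $P_0$. Run a Brownian motion with generator $\mathcal L$ from $P_0$ for unit time. It leaves the strip with probability at most $Ke^{-N/K}$. Dynkin's formula, stopped at the exit, gives
$$\Big|\int\Psi\,d\mathcal N_{P_0}-U(P_0,1)\Big|\le Ke^{K\omega}\big(e^{-n_0}+e^{-N/K}\big).$$
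This is exponentially small if $\omega=\delta'N$ with $\delta'\le\delta$ small enough.

At $r=1$, each product in $T_n$ equals $(x-x_0)^nQ(x)$, with $Q$ holomorphic and $|Q|\le(K/N)^n$. At $x=x_0$, exactly $n$ derivatives must act on $(x-x_0)^n$. They produce a factor at most $4^nn!$, and $n$ derivatives remain to act on $Qg$. Leibniz's rule and $n!\le n^{n-1}$ give
$$|T_n(P_0,1)|\le(K/N)^n\max(n,\omega)^{n-1}\le\frac KN(K\delta)^{n-1},\qquad 1\le n\le n_0.$$
For small $\delta$, it follows that $U(P_0,1)=g(P_0)+O(1/N)=f(P_0)+O(1/N)$.

If $f$ depends only on $x$, so does $\Psi$. This gives the bound on $R_N^\alpha$. ∎

## II. Lower bound on the resolution limit

We regard the variance as the time of a heat equation. A source on one branch of the graph of $V_N$ is moved into a valley of the graph and then swept onto the valley's walls. We then extend the construction to the joint histogram and control the oscillation of the resulting measure.

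Perturb $\ell$ so that it is a regular value of $V$. By the sign pattern, $\{V<\ell\}$ has a component whose closure is interior to $I$. We call it the valley. There is also a third interior solution of $V=\ell$, outside that closure.

Choose a short interval $J=[\ell-\delta,\ell]$. For large $N$, the corresponding solutions $x_-(r)<x_+(r)$ and $x_*(r)$ of $V_N(x)=r$ are holomorphic on a fixed neighborhood of $J$ and converge there. For $r\le\ell$ put
$$\Omega_r=\{x\in(x_-(\ell),x_+(\ell)):\ V_N(x)<r\}.$$
For $r\in J$ this is the interval $(x_-(r),x_+(r))$.

For real $t$ and small complex $s$, write
$$U(\xi,r)=e^{it\xi-t^2r/(2N)},\qquad z(x)=x+isc(x),\qquad \tilde U(x,r)=U(z(x),r).$$
With $\mathcal D=(z')^{-1}\partial_x$, we have $\tilde U_r=\mathcal D^2\tilde U/(2N)$. The characteristic function of the transfer function at $(t,s)$ is
$$e^{isy-s^2w(x)/2}\,\tilde U(x,V_N(x)). \tag{S1}$$

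### A. Moving a source into the valley

Let $J_0$ be the middle third of $J$. Take a probability density $k$ supported in $J_0$, and another, $\chi$, supported in a fixed interval inside $\Omega_{\ell-\delta}$. Choose both as infinite convolutions of uniform densities with widths proportional to $N^{-1}(1+j/N)^{-3/2}$, $j\ge0$. The sum of these widths is bounded uniformly in $N$. By [12, Theorem 1.3.5],
$$|k^{(j)}|,\ |\chi^{(j)}|\le KN A_j^{\,j},\qquad A_j=KN(1+j/N)^{3/2}.$$

Let $k_s(r)=k(r)e^{-s^2w(x_*(r))/2}$, and let $\pi_s$ be the image of $k_s(r)\,dr$ under $x_*$. Following Tychonoff's construction [13], set
$$\Phi(\xi,r)=\sum_{n\ge0}\frac{(-2N\partial_r)^n\big[(z(x_*(r))-\xi)^{2n+1}k_s(r)\big]}{(2n+1)!}.$$
For bounded complex $\xi$, the $j$-th $r$-derivative of the $n$-th term is at most
$$KN\,(KN)^n(KA_{n+j})^{n+j}/(2n)!.$$
Thus $\Phi$ is smooth in $r$ and holomorphic in $\xi$ and $s$.

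Call a family of functions *tame* if its derivatives of each order $j\le N$ are bounded by $K^NN^j$. Products of tame functions are tame, and so are their compositions with uniformly analytic maps. For $j\le2N$, the bound above is at most
$$K^NN^j\,\frac{(KN^2)^n}{(2n)!}\,(3+n/N)^{3(n+2N)/2}.$$
For a large constant $L$, the product of the last two factors is below $2^{-n}$ when $n>LN$. Its sum over $n\le LN$ is at most $K^N$. Hence $\Phi$, $\chi$ and their first derivatives are tame.

Expand $U(z(x_*(r)),r)$ about $\xi$, use $\partial_\xi^2U=2N\partial_rU$, and integrate by parts in $r$. This gives
$$\int\tilde U(x,V_N(x))\,\pi_s(dx)=\int(\Phi U_\xi-\Phi_\xi U)(\xi,r)\,dr .$$
Now put $\xi=z(x)$, average against $\chi(x)\,dx$, and integrate by parts in $x$:
$$\int\tilde U(x,V_N(x))\,\pi_s(dx)=\iint g\,\tilde Uz'\,dx\,dr,\qquad z'g=-\partial_x\Big(\frac{\chi\Phi}{z'}\Big)-\chi\Phi_\xi. \tag{S2}$$
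The source $g$ is tame, holomorphic in $s$, and supported inside the valley at levels in $J_0$.

### B. Sweeping the source onto the walls

Here $N$ is fixed. Choose $s_0>0$ so that $\mathrm{Re}\,(z')^{-2}\ge1/2$ for $|s|\le s_0$. We solve, for decreasing $r$,
$$-u_r=\frac1{2N}\mathcal D^2u+g\ \text{ in }\Omega_r,\qquad u=0\ \text{ on }\partial\Omega_r\text{ and at }r=\ell. \tag{S3}$$

Remove the $\epsilon$-neighborhoods of the finitely many critical values of $V_N$ in the valley. On each remaining interval of levels, which we call a slab, $\Omega_r$ is a finite union of smoothly moving intervals. There (S3) is a standard parabolic problem, and its solution is holomorphic in $s$. We cross each removed gap by restricting $u$ to the smaller domain.

Let $\lambda_s^\epsilon$ be the flux through the walls, regarded as a measure in $x$. Its density in $r$ is $\mathcal Du/(2N)$ at left endpoints and $-\mathcal Du/(2N)$ at right endpoints. Between two levels $r_1<r_2$ of a slab, Green's formula reads
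$$\Big[\int_{\Omega_r}u\tilde Uz'\,dx\Big]_{r_1}^{r_2}=\int_{r_1<V_N<r_2}\tilde U(x,V_N(x))\,d\lambda_s^\epsilon-\int_{r_1}^{r_2}\!\!\int g\tilde Uz'\,dx\,dr. \tag{S4}$$

We claim that $\|\lambda_s^\epsilon\|\le K$, uniformly in $s$ and $\epsilon$. The coefficients are complex, so we use energy estimates in place of the maximum principle. Let a dot denote $-d/dr$, and let $\|\cdot\|$ applied to functions be the norm of $L^2(\Omega_r)$. Testing (S3) against $\bar u$ gives
$$\sup_r\|u\|^2+\int\|u_x\|^2dr\le K. \tag{S5}$$

By analyticity, there is $\gamma\in[1/2,1)$ such that the walls move with speed at most $K/\rho$, where $\rho=\mathrm{dist}(r,\text{ends of the slab})^\gamma$. On a wall, $\dot u=-\dot x\,u_x$. Testing against $-\bar u_{xx}$ therefore gives
$$(\|u_x\|^2)^{\cdot}\le-K^{-1}\|u_{xx}\|^2+K(\|u_x\|^2+\|g\|^2)+K\rho^{-1}\|u_x\|_\infty^2 .$$

The real and imaginary parts of $u_x$ each vanish somewhere in every component of $\Omega_r$. Hence $\|u_x\|_\infty^2\le2\|u_x\|\|u_{xx}\|$. Absorb the last term above by Young's inequality and multiply by $\rho^2$, whose derivative is bounded. By (S5), $\rho^2\|u_x\|^2$ has lower limit zero at the start of the slab. Integration gives $\int\rho^2\|u_{xx}\|^2dr\le K$. Consequently,
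$$\int\|u_x\|_\infty\,dr\le\Big(\int\rho^{-1}dr\Big)^{1/2}\Big(2\int\rho\|u_x\|\|u_{xx}\|\,dr\Big)^{1/2}\le K,$$
which proves the claim.

The Taylor coefficients of $\lambda_s^\epsilon$ in $s$ have norms at most $Ks_0^{-n}$. A diagonal weak limit as $\epsilon\to0$ thus gives a holomorphic family of measures $\lambda_s$ on the closed valley.

Sum (S4) over the slabs. The mismatch across the gap at a critical level $r$ is at most $K(\epsilon+|\Omega_{r+\epsilon}\setminus\Omega_{r-\epsilon}|^{1/2})$ for fixed $t$, and this tends to zero. With (S2) we obtain
$$\int\tilde U(x,V_N(x))\,(\pi_s-\lambda_s)(dx)=0,\qquad t\in\mathbb R,\ |s|<s_0. \tag{S6}$$

### C. Two populations with the same joint histogram

Expand $e^{s^2w/2}(\pi_s-\lambda_s)=\sum_ns^n\eta_n$. The measure $\eta_0=\pi_0-\lambda_0$ is real. Since $e^{s^2w/2}\pi_s=\pi_0$, the other coefficients are carried by the closed valley.

Let $q$ be a smooth probability density whose Fourier transform $\hat q$ is supported in $[-s_1,s_1]$. Bernstein's inequality gives $\|q^{(n)}\|_1\le s_1^n$. For small $s_1$, the series
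$$\sum_{n\ge0}\eta_n(dx)\,i^nq^{(n)}(y)\,dy$$
therefore converges, with norm at most $2\|\eta_0\|$. Its Fourier transform in $y$ is $\hat q(s)e^{s^2w/2}(\pi_s-\lambda_s)$. By (S1) and (S6), it is annihilated by $\mathcal K$, and so is its real part $\nu$.

The measure $\nu$ has total mass zero and $x$-marginal $\eta_0$. Outside the closed valley it equals $\pi_0\otimes q\ge0$. The populations $p_\pm=2\nu^\pm/\|\nu\|$ thus have the same histogram. The population $p_-$ is carried by the closed valley, whereas $p_+$ gives positive mass to the third branch.

Let $F(x)=\eta_0((-\infty,x])$. The distance between the $\alpha$-marginals of $p_\pm$ is at least $K^{-1}\|F\|_1/\|\eta_0\|$, where this last constant is independent of $N$. It remains to prove
$$\|\eta_0\|\le KN\|F\|_1 . \tag{S7}$$

### D. Control of the oscillation

Now $s=0$, and constants are again independent of $N$. Let $A$ and $A_0$ be the unions of the three branches over $J$ and $J_0$, respectively. Let $f$ be the density of $\eta_0$ on $A$.

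*At least half of the total variation lies on $A_0$.* There is no flux above $J_0$. Put $r_0=\min J_0$. Equations (S2) and (S4) give
$$\int u(x,r_0)e^{itx}dx=\int_{A_0}e^{itx-t^2(V_N(x)-r_0)/(2N)}f(x)\,dx .$$
So $u(\cdot,r_0)$ is a mixture of Gaussian densities with weight $f$, and its $L^1$ norm is at most $\|f\|_{L^1(A_0)}$. Below $r_0$, (S3) is the real heat equation without a source. By the maximum principle, the remaining flux has total variation at most that norm. Since $\pi_0$ has mass one,
$$\|\eta_0\|\le2\|f\|_{L^1(A_0)},\qquad \|f\|_{L^1(A_0)}\ge1. \tag{S8}$$

*The density is tame in $L^2(A)$.* This is clear on the third branch. In the valley, put $L=x_+-x_-$ and $\xi=(x-x_-)/L$. Over $J$, Eq. (S3) becomes
$$-u_r=\frac{u_{\xi\xi}}{2NL^2}-\frac{x_-'+\xi L'}{L}u_\xi+g,\qquad 0<\xi<1 .$$
Replace $r$ by $r+\varsigma$ in the coefficients, with $\varsigma$ in a small fixed complex disc. Testing against $\bar u$ and $-\bar u_{\xi\xi}$ gives growth rates at most $KN$. The map $\mathcal S_\varsigma$ from the source to the two wall fluxes is therefore holomorphic in $\varsigma$, with $L^2$ operator norm at most $K^N$.

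For small real $\varsigma$, the map $\mathcal S_\varsigma$ sends the translate of $g$ to the translate of the flux. Differentiate this identity $j\le N$ times at $\varsigma=0$. Cauchy's estimates and the tameness of $g$ bound the $j$-th derivative of the flux in $L^2(J)$ by
$$K^N\sum_i\binom ji\,i!\,K^iN^{j-i}\le K^NN^j.$$
Returning to the variable $x$, we get $\|f^{(N)}\|_{L^1(A)}\le(KN)^N$.

*Conclusion.* Take an interval in $A$ of sufficiently small fixed length, and let $P$ be the Taylor polynomial of $F$ of degree $N$ at its center. The last bound gives $|F-P|+|f-P'|\le K2^{-N}$ on this interval. By Bernstein's $L^1$ inequality [14], the norm of $P'$ on the middle half is at most $KN$ times the norm of $P$ on the whole interval. Covering $A_0$ by a bounded number of middle halves yields
$$\|f\|_{L^1(A_0)}\le KN\|F\|_1+KN2^{-N}.$$
Together with (S8), this proves (S7) and Theorem 2. ∎

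## III. Uniqueness for bounded $\ln D$

Let $\nu$ be a compactly supported signed measure with $\mathcal K\nu=0$. We show that $\nu=0$.

### A. Partial transforms have exponential type

The Laplace transform of $\mathcal K\nu$ vanishes. For $\alpha\in I$ and $\zeta\in\mathbb C^2$, we therefore have two expressions for the same entire function:
$$E_\alpha(\zeta):=\int_{\alpha'\le\alpha}e^{\zeta\cdot m+\frac12\zeta^\top(\mathsf C(\alpha')-\mathsf C(\alpha))\zeta}\,d\nu=-\int_{\alpha'>\alpha}e^{\zeta\cdot m+\frac12\zeta^\top(\mathsf C(\alpha')-\mathsf C(\alpha))\zeta}\,d\nu .$$

The hypothesis of Theorem 3 persists for $\theta$ in an interval $\Theta$ around $\theta_0$. Take $\zeta=\sigma(\theta,1)$ with $\theta\in\Theta$ and $\sigma\in\mathbb C$. By monotonicity, the quadratic exponent has nonpositive real part throughout one of the two integrals. Which one depends on the sign of $\mathrm{Re}\,\sigma^2$. In either case,
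$$|E_\alpha(\sigma\theta,\sigma)|\le\|\nu\|e^{K|\sigma|}.$$

Write $E_\alpha(\sigma\theta,\sigma)=\sum_j\sigma^jP_j(\theta)$, where $\deg P_j\le j$. Cauchy's estimate gives $|P_j|\le\|\nu\|(K/j)^j$ on $\Theta$. The absolute values of the coefficients of a polynomial of degree $j$ sum to at most $K^j$ times its maximum modulus on $\Theta$ [14]. Summing the homogeneous expansion gives
$$|E_\alpha(\zeta)|\le\|\nu\|e^{K|\zeta|}\qquad\text{on all of }\mathbb C^2. \tag{S9}$$

### B. The measure vanishes where $v'\ne0$

Fix a real $\sigma$, and put
$$z=\mu+\sigma c,\qquad \eta(d\alpha)=e^{\sigma\beta+\sigma^2w/2}\int e^{\sigma Y}\nu(d\alpha,dY).$$
Suppose that $v'\neq0$ on $[\alpha_1,\alpha_2]$. By definition,
$$\int_{(\alpha_1,\alpha_2]}e^{tz+t^2v/2}d\eta=e^{t^2v(\alpha_2)/2}E_{\alpha_2}(t,\sigma)-e^{t^2v(\alpha_1)/2}E_{\alpha_1}(t,\sigma).$$

By (S9) and the Borel–Pólya representation [11], each $E_{\alpha_j}(\cdot,\sigma)$ is the integral of $e^{t\xi}$ against a complex measure on a circle. We thus have a measure $\Lambda$ on $\mathbb C\times\mathbb R$ that annihilates every $e^{t\xi+t^2r/2}$. It consists of $\eta$, placed on the curve $(z,v)$, and of two circles at the levels $v(\alpha_1)$ and $v(\alpha_2)$.

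For any $\xi_0\in\mathbb C$, the measure $\Lambda$ also annihilates $\cosh(t(\xi-\xi_0))e^{t^2r/2}$. Comparing powers of $t$ gives
$$\int\sum_{n\ge0}\frac{2^n(\xi-\xi_0)^{2n}}{(2n)!}f^{(n)}(r)\,d\Lambda=0$$
for every polynomial $f$. By Runge's theorem and Cauchy's estimates, the same holds for $f(r)=1/(p-r)$ with $p$ nonreal:
$$\int\sum_{n\ge0}\frac{2^nn!}{(2n)!}\frac{(\xi-\xi_0)^{2n}}{(p-r)^{n+1}}\,d\Lambda=0. \tag{S10}$$

Let $\ell$ lie strictly between the two end levels. Near $\ell$, the curve is $\xi=Z(r)$ with $Z$ holomorphic. Put $\xi_0=Z(p)$ in (S10).

The part of $\Lambda$ at levels away from $\ell$ contributes a function holomorphic near $p=\ell$. So do all terms with $n\ge1$ in the remaining part, because $(Z(r)-Z(p))^{2n}$ is divisible by $(p-r)^{n+1}$. It follows that the Cauchy transform
$$\int_{(\alpha_1,\alpha_2]}\frac{\eta(d\alpha)}{p-v(\alpha)}$$
extends holomorphically across $\ell$. By Stieltjes inversion, $\eta=0$ on $(\alpha_1,\alpha_2)$. This holds for every $\sigma$, so $\nu=0$ on $(\alpha_1,\alpha_2)\times\mathbb R$.

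### C. The remaining lines

Since $v$ is analytic and not constant, $\nu$ is now carried by finitely many lines of constant $\alpha$. If $\alpha<\alpha'$ lie in the same gap between these lines, then
$$E_{\alpha'}=e^{-\frac12\zeta^\top(\mathsf C(\alpha')-\mathsf C(\alpha))\zeta}E_\alpha .$$
Along $\zeta=\sigma(\theta,1)$, with $\theta\in\Theta$ and $\sigma$ real, one of these two functions has Gaussian decay. An entire function of exponential type with such decay is zero [11]. Hence $E_\alpha\equiv0$ in every gap. Taking differences shows that the Laplace transform of $\nu$ on each line vanishes. This proves Theorem 3. ∎

## IV. Fractional Brownian motion

### A. Moments of the estimators

Define
$$\gamma_{\tau\sigma}(k)=\tfrac12\big(|k+\tau|^\alpha+|k-\sigma|^\alpha-|k|^\alpha-|k+\tau-\sigma|^\alpha\big).$$
By Wick's formula, the covariance of $M_N(\tau)$ and $M_N(\sigma)$, divided by the product of their means, is
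$$\Gamma_{\tau\sigma}=\frac{2}{(N-\tau)(N-\sigma)}\sum_{i=1}^{N-\tau}\sum_{j=1}^{N-\sigma}\frac{\gamma_{\tau\sigma}(i-j)^2}{(\tau\sigma)^\alpha}. \tag{S11}$$
The formulas of Ref. [3] assign to a statistic $\sum e_\tau\ln M_N(\tau)$ the bias $-\frac12\sum e_\tau\Gamma_{\tau\tau}$ and the variance $\sum e_\tau e_\sigma\Gamma_{\tau\sigma}$. These are entire in $\alpha$ and independent of $D$.

The quadratic forms $M_N(\tau)$ are linearly independent, so $v>0$ on $(0,2)$. At $\alpha=2$ every $\Gamma_{\tau\sigma}$ equals $2$, so $v(2)=0$. Thus $v$ is not constant.

Since $\gamma_{\tau\sigma}(k)=O(|k|^{\mathrm{Re}\,\alpha-2})$, dominated convergence gives
$$N\Gamma_{\tau\sigma}\to2(\tau\sigma)^{-\alpha}\sum_{k\in\mathbb Z}\gamma_{\tau\sigma}(k)^2,$$
locally uniformly for $0<\mathrm{Re}\,\alpha<3/2$. For real $\alpha$, see also Ref. [15]. This proves (H).

By Parseval's identity, the last sum equals $\sum_k\gamma_{\tau\tau}(k)\gamma_{\sigma\sigma}(k)$. Put $\varphi(x)=(x+1)^\alpha+|x-1|^\alpha-2x^\alpha$. For five lags we obtain
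$$V=\sum_{k\ge1}b_k^2,\qquad b_k=\sum_{\tau=1}^5a_\tau\varphi(k/\tau),$$
$$N\,\mathrm{var}(h)\to2+\frac1{25}\sum_{k\ge1}H_k^2,\qquad H_k=\sum_{\tau=1}^5\varphi(k/\tau). \tag{S12}$$
We will also use the expansion
$$\varphi(x)=2\sum_{j\ge1}\binom{\alpha}{2j}x^{\alpha-2j},\qquad x\ge1. \tag{S13}$$
Its coefficients are all negative for $0<\alpha<1$ and all positive for $1<\alpha<2$. From now on a dot denotes $\partial_\alpha$.

### B. Three crossings for five lags

The weights $a_1,\dots,a_5$ are approximately $-0.77224$, $0.11181$, $0.17721$, $0.22361$, $0.25961$. Each entry below is an explicit five-term sum, rounded to four decimals.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $b_k(3/4)$ | 1.1744 | 0.5256 | 0.1718 | −0.0402 | −0.1282 | −0.0822 |
| $b_k(1)$ | 1.0989 | 0.6533 | 0.3195 | 0.1038 | 0 | 0 |
| $\dot b_k(1)$ | −0.4672 | 0.3792 | 0.5618 | 0.6067 | | |
| $b_k(7/5)$ | 0.8122 | 0.6880 | 0.4806 | 0.3226 | | |

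At $\alpha=1$, all $b_k$ with $k\ge5$ vanish. Hence $1.746<V(1)<1.748$ and
$$V'(1)=2\sum_{k\le4}b_k\dot b_k\in(-0.048,-0.045).$$

For $k\ge5$, Eq. (S13) gives
$$b_k=2\sum_{j\ge1}\binom\alpha{2j}k^{\alpha-2j}\sum_{\tau=2}^5a_\tau(\tau^{2j-\alpha}-1),$$
and all terms have the same sign. At $\alpha=3/4$, it follows that $|b_k|\le|b_6|(6/k)^{5/4}$ for $k\ge6$. Thus
$$V(3/4)\le\sum_{k\le5}b_k^2+5b_6^2<1.74.$$
At $\alpha=7/5$, the term $j=1$ gives $b_k\ge0.52\,k^{-3/5}$ for $k\ge5$, so $V(7/5)>2.4$. This proves Eq. (4).

For $\ell$ slightly below $V(1)$, the function $V-\ell$ has signs $-,+,-,+$ at $3/4$, at $1$, at a point just above $1$, and at $7/5$. The valley can be taken in $(1,7/5)$ and the third branch in $(3/4,1)$. Theorems 1 and 2, with the description of $p_\pm$ in Sec. II.C, prove Theorem 4(i).

### C. A monotone variance for $1\le\alpha<2$

We apply Theorem 3 to $h=\hat Y+B\hat\alpha$. Let $\psi(u)=u^\alpha\ln u$. For $\alpha\ge1/2$,
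$$\psi(1+x)+\psi(1-x)\ge0,\qquad0\le x\le1. \tag{S14}$$
Indeed, $\psi(u)$ is nondecreasing in $\alpha$. At $\alpha=1/2$, we have $\psi''(u)=-\frac14u^{-3/2}\ln u$, so the left side is even and convex in $x$, and it vanishes at $0$.

By (S11), $\mathrm{var}(h)$ is a positive combination of squared correlations $\varrho$ between increments of fBm. These correlations are nonnegative for $\alpha\ge1$. We show that $\dot\varrho\ge0$. By self-similarity, we may assume that the two time intervals have lengths $p\le q$ with $pq=1$.

*Disjoint intervals.* For $\alpha>1$,
$$\varrho=\tfrac12\alpha(\alpha-1)\int n(u)u^{\alpha-2}du,\qquad q^\alpha=\alpha(\alpha-1)\int(q-u)_+u^{\alpha-2}du.$$
Here $n$ is the trapezoidal density of distances between the two intervals, which is nondecreasing on $[0,q]$. The ratio $n(u)/(q-u)_+$ is therefore nondecreasing. So the mean of $\ln u$ under the first weight is at least its mean under the second. This gives $\dot\varrho/\varrho\ge\ln q\ge0$. The case $\alpha=1$ follows by continuity.

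*Nested intervals.* Here $2\varrho=G(m_1)+G(m_2)$, where $G(u)=u^\alpha-(u-p)^\alpha$, $p\le m_2\le m_1\le q$ and $m_1+m_2=p+q$. In particular $m_1m_2\ge1$. The function $G$ is nondecreasing, and $\dot G(u)\ge G(u)\ln u$. Hence $2\dot\varrho\ge G(m_2)\ln(m_1m_2)\ge0$.

*Partial overlap of length $o$.* With $T=p+q-o$,
$$2\dot\varrho=\psi(T)+\psi(o)-\psi(p-o)-\psi(q-o),$$
and $\psi(p-o)\le0$. If $q-o\le1$, the claim follows from $T\ge2-o$ and (S14). If $y=q-o>1$, we use $\psi'(u)\ge1+\ln u$ for $u\ge1$ to get
$$\psi(T)-\psi(y)\ge p\ln T+y\ln(1+p/y)\ge p\ln q+p\ln2.$$
This exceeds $-\psi(o)$, since $-\psi(o)\le o\ln(1/o)\le p\ln q+p/e$.

Finally, a one-step increment and a two-step increment containing it have $\varrho=2^{\alpha/2-1}$, for which $\varrho\dot\varrho>0$. Therefore $\mathrm{var}(h)$ has a positive derivative on $[1,2)$ for all $N>\tau_{\max}\ge2$.

### D. Extension to $3/4\le\alpha\le1$ for five lags

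By (S12) and locally uniform convergence, it suffices to show that $\sum_kH_k\dot H_k>0$ on this interval.

For $x<1$, Eq. (S14) gives $\dot\varphi(x)\ge2x\ln(1/x)$. At $x=1$, we have $\dot\varphi=2^\alpha\ln2>1.165$. For $x\ge1$, the coefficients in (S13) are nonpositive and increasing in $\alpha$, so
$$-\frac{2-2^\alpha}x\le\varphi(x)\le0,\qquad -0.118\le\varphi(x)\ln x\le\dot\varphi(x)\le\frac{2^\alpha\ln2}{x}.$$
Also, $\dot\varphi(4/5)\le1.8\ln1.8+2\ln1.25$. Summing these bounds over the lags gives
$$\dot H_1>3.92,\qquad\dot H_2>3,\qquad\dot H_3>0,\qquad0<\dot H_4<5.$$

At $\alpha=3/4$, the values $H_1,\dots,H_4$ exceed $4.21$, $1.75$, $0.33$ and $-0.43$, respectively. These lower bounds persist on the whole interval. Hence
$$\sum_{k\le4}H_k\dot H_k\ge4.21\cdot3.92+1.75\cdot3-0.43\cdot5>19.6,$$
while
$$\sum_{k\ge5}H_k\dot H_k\ge-(2-2^\alpha)\,2^\alpha\ln2\sum_{k\ge5}\Big(\frac{15}k\Big)^2>-18.5.$$
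The total is positive. Together with Sec. IV.C and Theorem 3, this proves Theorem 4(ii). ∎
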